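# On the spherical adversary condition in Euclidean space: a proof without Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a compact subset of an open set $X\subseteq\mathbb R^n$ such that $A\hookrightarrow X$ is a cofibration and $\chi(A)\neq0$. Jongeneel, Scolamiero and Johansson showed that the homology condition for stabilizing $A$ implies a spherical adversary condition. They also showed that the latter is necessary for stabilization by feedback that is continuous away from $A$. Their proofs rest on converse Lyapunov theorems and the topology of sublevel sets. We prove both theorems, under the same hypotheses, without either tool. If $r$ retracts a neighbourhood onto $A$, an elementary homotopy deforms any stabilizing vector field into $x\mapsto r(x)-x$, without zeros, on each compact set that is close to $A$ and disjoint from it. The Lefschetz–Hopf theorem, applied to $r$ alone, then gives the degree.

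## 1. Introduction

Before designing a feedback, one would like to know whether the search can succeed. Consider a point that moves in the plane at unit speed, $\dot x=u$ with $\|u\|=1$. It cannot slow down, so no continuous feedback stabilizes the origin. It can move in every direction, however, and $u=-x/\|x\|$ brings it to the origin in finite time. Once a discontinuity at the target is allowed, directions are what matter.

The classical obstructions to continuous stabilization of an equilibrium are **Brockett's condition** [2], which asks that all small velocities be available, and the stronger, homological, **Coron's condition** [3]. Their extensions to compact sets are the *adversary condition* of Kvalheim and Koditschek [14] and the *homology condition* of Kvalheim [12]. Kvalheim showed that the second implies the first for vector bundles over orientable manifolds, provided that the target has nonzero Euler characteristic. He also showed that the implication fails for the system above [13, Thm. 4, Ex. 4].

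Jongeneel, Scolamiero and Johansson [9] restored the comparison by means of a *spherical* adversary condition, which involves directions only. They take $X\subseteq\mathbb R^n$ open, $A$ compact, $A\hookrightarrow X$ a cofibration and $\chi(A)\ne0$. In this setting they prove that their condition is necessary for stabilization by feedback that is continuous off $A$ [9, Thm. 3.3], and that it follows from the homology condition [9, Thm. 3.7].

Both proofs follow the route of [13, 14]. A smooth Lyapunov function is obtained from a converse theorem, for differential inclusions [16] or for flows [5]. A sublevel set is then a manifold with boundary, it is homotopy equivalent to $A$ by [8], and the Poincaré–Hopf theorem is applied to it. Yet neither statement mentions a Lyapunov function.

**Question:** *Can the two theorems be read off from the definition of asymptotic stability?*

**Contribution.** We show that they can (Theorems 3.3 and 3.5). The cofibration hypothesis provides a retraction $r$ onto $A$, and we compare a stabilizing vector field directly with $r(x)-x$ (Proposition 2.1). For the comparison theorem this takes three explicit homotopies. For discontinuous feedback we add a cutoff and the Arzelà–Ascoli theorem.

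The two converse theorems, the level sets and the homotopy equivalence all drop out. The Lefschetz–Hopf theorem takes the place of the Poincaré–Hopf theorem, and is applied only to $r$, which does not depend on the dynamics. All $n\geq1$ are treated together.

Several ingredients are borrowed.

- The first of the three homotopies is the one that Krasnosel'skiĭ and Zabreiko use for an equilibrium [10, §52]; see also [20]. Kvalheim extended it to compact sets in manifolds with the help of a Lyapunov function [12, Thm. 1].
- The degree formula (3.2) is known for smooth flows through Conley index theory [21, 17]; see also [1].
- Kvalheim [11] applies the Lefschetz–Hopf theorem to the flow of a cut-off Lipschitz field near an attractor, again on a Lyapunov sublevel set.
- For equilibria, closed loops without uniqueness of solutions are treated in [18, 19].
- Lemma 3.2 is the closing step in the proof of [9, Thm. 3.7].

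What we add is the use of $r$ to finish the homotopy of Krasnosel'skiĭ and Zabreiko. The resulting argument involves only a bounded time interval, and therefore survives smoothing of the vector field.

### 1.1. Control systems

Throughout, we work under the hypotheses of [9, Assumptions 3.1–3.2].

**Assumption 1.1 (On the pair $(A,X)$).** The set $X\subseteq\mathbb R^n$ is open, $n\ge1$, the set $A\subseteq X$ is compact, and $A\hookrightarrow X$ is a cofibration.

A **control system** consists of a topological space $\mathcal U$, a continuous surjection $\pi_u:\mathcal U\to X$ (for instance, a fiber bundle) and a map $f:\mathcal U\to\mathbb R^n$. Here $f(u)$ is a velocity at the state $\pi_u(u)$. For $Y\subseteq X$, put
$$\Sigma_Y:=\pi_u^{-1}(Y)\setminus f^{-1}(0).$$

As in [9, §1.3], discontinuities are allowed over $A$, and $f$ is continuous on $\Sigma_{X\setminus A}$. Let $N\subseteq X$ be an open neighbourhood of $A$. We call a vector field $F:N\to\mathbb R^n$ **admissible** if it is measurable, locally essentially bounded, and continuous on $N\setminus A$. A **feedback** is a section $\sigma:N\to\mathcal U$ of $\pi_u$, continuous on $N\setminus A$, such that $f\circ\sigma$ is admissible.

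### 1.2. Necessary conditions for feedback stabilization

Homology is singular, with integer coefficients unless indicated otherwise, and $\chi(A):=\sum_k(-1)^k\operatorname{rank}H_k(A)$.

The first condition refers to a uniquely integrable continuous vector field $G$ on $X$ under which $A$ is asymptotically stable. As in [13, 9], the condition presupposes that such a field is given.

**The homology condition.** For all sufficiently small neighbourhoods $N$ of $A$,
$$(\mathrm{id},G)_*H_\bullet(N\setminus A)\subseteq(\pi_u,f)_*H_\bullet(\Sigma_{N\setminus A})\quad\text{in}\quad H_\bullet\big((N\setminus A)\times(\mathbb R^n\setminus\{0\})\big).\tag{1.1}$$

**The spherical adversary condition.** For every open neighbourhood $N\subseteq X$ of $A$, the map $f/\|f\|:\Sigma_{N\setminus A}\to\mathbb S^{n-1}$ is surjective.

## 2. Lyapunov stability

Solutions of an admissible field $F$ are understood in the sense of Filippov [6]. We only need to know that, on an open set where $F$ is continuous, these are the ordinary $C^1$ solutions. As in [9, §2], the set $A$ is **asymptotically stable** under $F$ if solutions starting near $A$ extend to all $t\geq0$ and the following hold.

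1. *Stability.* For every open $W\supseteq A$, all solutions that start sufficiently close to $A$ remain in $W$.
2. *Attractivity.* There is an open $V\supseteq A$ with the following property: for every open $W\supseteq A$ there is $T>0$ such that all solutions starting in $V$ lie in $W$ at all times $t\ge T$.

**Homotopy to a retraction.** Since $A\hookrightarrow X$ is a cofibration, there is a retraction $(p,\tau)$ of $X\times[0,1]$ onto $(X\times\{0\})\cup(A\times[0,1])$. Then $r:=p(\cdot,1)$ retracts the open set $\Omega:=\{x:\tau(x,1)>0\}$ onto $A$. Put
$$R(x):=r(x)-x,\qquad x\in\Omega.$$
This vector field vanishes exactly on $A$.

**Proposition 2.1 (A model for stabilizing fields).** *Under Assumption 1.1, let $A$ be asymptotically stable under an admissible field $F:N\to\mathbb R^n$. Then $A$ has an open neighbourhood $V\subseteq N\cap\Omega$ such that, for every compact $C\subseteq V\setminus A$, the restrictions of $F$ and $R$ are homotopic maps $C\to\mathbb R^n\setminus\{0\}$. In particular, $F$ has no zeros in $V\setminus A$.*

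The idea is to travel from $x$ to $r(x)$ without revisiting $x$. We follow the flow, step onto $A$, and return inside $A$.

*Proof.* Shrink $\Omega$ so that $\overline\Omega$ is a compact subset of $N$. Choose $V\subseteq\Omega$ as in the definition of attractivity, and so small that solutions starting in $V$ remain in $\Omega$. Given $C$, put
$$W:=\{y\in\Omega:\ \text{the closed segment from $y$ to $r(y)$ misses }C\}.$$
This set is open, contains $A$ and is disjoint from $C$. Let $T>0$ be the corresponding time of attraction. Every solution $\xi$ that starts in $C$ satisfies
$$\xi([0,2T])\subseteq\Omega\qquad\text{and}\qquad\xi([T,2T])\subseteq W.\tag{2.1}$$

*Step 1: continuous, uniquely integrable fields.* In this case $F$ has a continuous local flow $\varphi$ [7, Ch. V, Thm. 2.1]. For $x\in C$ and $0<t\le T$ we have $\varphi^t(x)\ne x$. Indeed, some integer multiple of $t$ lies in $[T,2T]$, so equality would put $x$ in $W$. In particular, $F(x)\ne0$.

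Consider the following three homotopies on $C$, in this order:
$$\begin{aligned}
&\frac{\varphi^t(x)-x}{t}=\int_0^1F(\varphi^{\theta t}(x))\,d\theta, && t\text{ from }0\text{ to }T,\\
&(1-\theta)\,\varphi^T(x)+\theta\, r(\varphi^T(x))-x, && \theta\text{ from }0\text{ to }1,\\
&r(\varphi^t(x))-x, && t\text{ from }T\text{ to }0.
\end{aligned}$$
The integral shows that the first is continuous and starts at $F$, and we have just seen that it has no zeros. The second has no zeros because $\varphi^T(x)\in W$. The third is defined by (2.1), and has no zeros because $r$ takes values in $A$ while $x\notin A$. After a positive rescaling between the first two, they join $F$ to $R$.

Apart from continuity and unique integrability, this step used only that trajectories starting in $C$ satisfy (2.1).

*Step 2: admissible fields.* It suffices to find a smooth field whose trajectories from $C$ satisfy (2.1), and which is homotopic to $F$ on $C$ without zeros.

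By stability, $A$ has a compact neighbourhood $K\subseteq W$ such that solutions of $F$ starting in $K$ remain in $W$. The set $D:=\overline\Omega\setminus\operatorname{int}K$ is compact, and $C\subseteq D\subseteq N\setminus A$. Multiplying $F$ by a cutoff function supported in $N\setminus A$, we obtain a continuous, compactly supported field $E$ on $\mathbb R^n$ with $E=F$ on $D$.

Every solution $\xi$ of $E$ that starts in $C$ satisfies (2.1). Suppose not, and let $t$ be the first time at which (2.1) fails, so that $\xi([0,t])\subseteq\overline\Omega$ and $\xi(t)\notin W$. If $\xi([0,t])$ misses $K$, then $\xi|_{[0,t]}$ is a solution of $F$ starting in $C$, and (2.1) cannot fail at $t$. Otherwise, $\xi$ is a solution of $F$ from its last visit to $K$ until time $t$. This gives $\xi(t)\in W$, again a contradiction. As constant curves in $C$ violate (2.1), the field $E$ has no zeros on $C$.

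Now take smooth, compactly supported fields $E_j$ that converge uniformly to $E$. For large $j$, all trajectories of $E_j$ that start in $C$ satisfy (2.1). If not, choose a violating trajectory $\xi_j$ for infinitely many $j$. These curves have a common Lipschitz constant, so by Arzelà–Ascoli a subsequence converges uniformly on $[0,2T]$. Passing to the limit in
$$\xi_j(t)=\xi_j(0)+\int_0^tE_j(\xi_j(\theta))\,d\theta$$
shows that the limit is a solution of $E$ starting in $C$. It therefore satisfies (2.1). This is a contradiction, since (2.1) is an open condition in the uniform topology.

For large $j$ we also have $\|E_j-F\|<\|F\|$ on $C$, so the straight-line homotopy from $F$ to $E_j$ has no zeros there. Step 1, applied to $E_j$, completes the proof. ∎

## 3. The spherical adversary condition

For $V\subseteq\mathbb R^n$ open and $P\subseteq V$ compact, let $o_P\in H_n(V,V\setminus P)$ be the fundamental class given by the orientation of $\mathbb R^n$. We use the following classical result.

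**Theorem 3.1 (Lefschetz–Hopf, in Dold's form [4, Thm. 4.1]).** *Let $V\subseteq\mathbb R^n$ be open and $K\subseteq V$ compact. Let $g:V\to K$ be continuous, with fixed point set $P$. Then the endomorphism $(g|_K)_*$ of $H_\bullet(K;\mathbb Q)$ has finite rank. If $\Lambda$ is the alternating sum of its traces, then*
$$(\mathrm{id}-g)_*\,o_P=\Lambda\, o_{\{0\}}\quad\text{in}\quad H_n(\mathbb R^n,\mathbb R^n\setminus\{0\}).$$

Take any open $V$ with $A\subseteq V\subseteq\Omega$, and let $g=r|_V$, so that $K=P=A$. Since $r|_A$ is the identity, $H_\bullet(A;\mathbb Q)$ is finite-dimensional, $\chi(A)$ is well-defined, and $\Lambda=\chi(A)$.

Using the boundary homomorphisms, put $c_V:=\partial o_A\in H_{n-1}(V\setminus A)$ and $s:=\partial o_{\{0\}}$. The class $s$ generates the reduced group $\widetilde H_{n-1}(\mathbb R^n\setminus\{0\})\cong\mathbb Z$. Since $\partial$ is natural and $v\mapsto-v$ has degree $(-1)^n$,
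$$R_*c_V=(-1)^n\chi(A)\,s.\tag{3.1}$$

A cycle representing $c_V$ lies in a compact subset of $V\setminus A$. Hence, for $F$ as in Proposition 2.1 and every sufficiently small open $V\supseteq A$,
$$F_*c_V=(-1)^n\chi(A)\,s.\tag{3.2}$$

**Lemma 3.2 (No missing direction).** *Let $Y$ be a topological space and $h:Y\to\mathbb R^n\setminus\{0\}$ a continuous map. If $h_*b$ is a nonzero multiple of $s$ for some $b\in H_{n-1}(Y)$, then $h/\|h\|:Y\to\mathbb S^{n-1}$ is surjective.*

*Proof.* If a direction $z$ is missed, then $(1-\theta)h-\theta z$, $\theta\in[0,1]$, has no zeros. So $h$ is null-homotopic, and $h_*$ vanishes on reduced homology. The class $b$ is reduced because its image is. Thus $h_*b=0$, a contradiction. ∎

**Theorem 3.3 (Necessity of the spherical adversary condition [9, Thm. 3.3]).** *Under Assumption 1.1, consider a control system as in §1.1. Let $\sigma:N\to\mathcal U$ be a feedback such that $A$ is asymptotically stable under $f\circ\sigma$ in the sense of Filippov. Then:*

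1. *$\chi(A)$ is well-defined.*
2. *If $\chi(A)\ne0$, then $f/\|f\|:\Sigma_{N'\setminus A}\to\mathbb S^{n-1}$ is surjective for every open neighbourhood $N'\subseteq N$ of $A$.*

*Proof.* The first claim was shown after Theorem 3.1. For the second, apply (3.2) to $F=f\circ\sigma$ and a small open $V\subseteq N'$. By Lemma 3.2, every $z\in\mathbb S^{n-1}$ is the direction of $f(\sigma(x))$ for some $x\in V\setminus A$, and $\sigma(x)\in\Sigma_{N'\setminus A}$. ∎

**Corollary 3.4 (Necessity of the homology condition in Euclidean space).** *Under the hypotheses of Theorem 3.3, and for any value of $\chi(A)$, the homology condition holds for every field $G$ as in §1.2.*

*Proof.* Let $N'$ be a sufficiently small neighbourhood of $A$. By Proposition 2.1, both $G$ and $f\circ\sigma$ are homotopic to $R$, without zeros, on each compact subset of $N'\setminus A$. Since cycles have compact support, $(\mathrm{id},G)_*=(\pi_u,f)_*\sigma_*$ on $H_\bullet(N'\setminus A)$. This gives (1.1). ∎

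The comparison theorem needs only Step 1 of Proposition 2.1.

**Theorem 3.5 (The homology condition implies the spherical adversary condition [9, Thm. 3.7]).** *Under Assumption 1.1, consider a control system as in §1.1, and suppose that $\chi(A)\neq0$. If the homology condition holds, then the spherical adversary condition holds.*

*Proof.* Let $N\subseteq X$ be an open neighbourhood of $A$. Choose an open $V$ with $A\subseteq V\subseteq N$, so small that (1.1) holds for $V$ and (3.2) holds for $G$. By (1.1), there is $b\in H_{n-1}(\Sigma_{V\setminus A})$ with $(\pi_u,f)_*b=(\mathrm{id},G)_*c_V$. Projecting to the second factor gives
$$f_*b=G_*c_V=(-1)^n\chi(A)\,s\neq0.$$
By Lemma 3.2, $f/\|f\|$ maps $\Sigma_{V\setminus A}\subseteq\Sigma_{N\setminus A}$ onto $\mathbb S^{n-1}$. ∎

### 3.1. Generalizations

Step 2 of Proposition 2.1 uses stability and attractivity only for $C^1$ solutions that lie in $N\setminus A$. Theorem 3.3 therefore holds for any notion of solution that includes these, such as those of Carathéodory and Krasovskii. The values of $f\circ\sigma$ on $A$ play no role, and neither does its boundedness near $A$.

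## 4. Discussion and conclusion

(a) (On $\chi(A)\ne0$): This hypothesis serves only to produce, for each small $V$, a class in $H_{n-1}(V\setminus A)$ that $R$ sends to a nonzero multiple of $s$. Any other such class works equally well. For the unit circle in $\mathbb R^2$ we have $\chi(A)=0$, but with $r(x)=x/\|x\|$ the field $R$ has degree one on every slightly larger circle. The conclusions of Theorems 3.3 and 3.5 thus hold for this set too, in line with Mansouri's result for hypersurfaces [15].

(b) (On manifolds): Our homotopies subtract points, so they use that $X\subseteq\mathbb R^n$. This is also a hypothesis of [9, Thms. 3.3 and 3.7], which we recover in full. In contrast, [9, Cor. 3.6] proves necessity of the homology condition on orientable manifolds, and Corollary 3.4 recovers only its Euclidean case. Neither theorem depends on that corollary.
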